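\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{The smallest detectable bid-ask spread \\ when Gaussian mid prices and trades \\ are both serially dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how small a constant bid-ask spread can be detected from $n$ transaction prices when the serial dependences of the mid price and of the trades are both unknown. The returns of the mid price form any stationary centred Gaussian sequence whose spectral density is bounded by that of a fractional noise of Hurst exponent $H\in(0,1)$. The trade signs are independent of the mid price, change at a positive proportion of the dates, and are otherwise arbitrary. The minimax detection threshold, in units of the one-period volatility, is of exact order $n^{-(2H+1)/(24H+8)}$. For diffusive prices this is $n^{-1/10}$, against $n^{-1/4}$ in Roll's model. Between this threshold and the volatility, an explicit statistic recovers the spread within a constant factor. Below it, we build a market whose prices cannot be told from a fractional Brownian motion with no spread. For balanced order flows with mixing time at most $L\le n^{1/(6H+2)}$, and with a positive proportion of sign changes at lag two, we also obtain the minimax estimation error, which is of order $(L^{2H}/n)^{1/8}$.
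\end{abstract}

\section{Introduction}

The bid-ask spread is the first cost that a trader pays, and in many markets it is not recorded. It must then be inferred from transaction prices, which bounce between the bid and the ask around a moving mid price. The task is easy when the spread is much larger than the typical move between two observations. When it is smaller, one needs to know down to what size a spread can still be seen.

Roll's estimator reads the spread in the covariance of successive returns~\cite{Roll}. It estimates the squared spread with an error of order $n^{-1/2}$~\cite{Harris}, so it resolves spreads of order $n^{-1/4}$ times the volatility. Later methods use high and low prices~\cite{CS,AR,AGK}, allow for correlated trades~\cite{CSS}, or rely on characteristic functions~\cite{CLY,CLSY}. The high-frequency literature handles a very general dependent noise~\cite{JLZ,LL}. These approaches treat the mid price as a random walk or as a semimartingale.

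Brouty, Garcin, and Roccaro~\cite{BGR} argue that the mid price may be serially dependent too. They describe it by a fractional Brownian motion (fBm), and they give the trades an exponential autocorrelation. They state limit theorems when only one of the two dependences is present, and propose a least-squares fit, without theory, when both are. They also stress that, on real data, one does not know which of the two sources is at work. This difficulty is fundamental for methods based on variances, since a Gaussian mid price alone can reproduce any autocovariance of the returns.

The purpose of this article is to find exactly when a bounce can be told from a serially dependent Gaussian mid price, with no parametric form for either dependence. We keep the independence between trades and mid price, we bound the spectrum of the mid price by that of an fBm of exponent $H$, and we only ask the trade signs to change at a positive proportion of the dates. We prove that the smallest detectable spread is then of order
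$$r_n=n^{-\frac{2H+1}{24H+8}},$$
with upper and lower bounds that match up to constants. We also identify the role of the memory $L$ of the order flow. For balanced and non-degenerate flows, the optimal estimation error is $(L^{2H}/n)^{1/8}$ as long as this quantity is below $r_n$. To our knowledge, no optimal rate was available with both dependences unknown.

The closest statistical results concern Gaussian mixtures. Moment matrices separate a discrete variable from a Gaussian noise of unknown variance~\cite{Lindsay}, including for dependent discrete inputs~\cite{GG}. For independent samples with $m$ components, the optimal rate is $n^{-1/(4m)}$~\cite{WY}. This suggests $n^{-1/8}$, since a sign has two values, or $n^{-1/12}$, since a change of sign has three. The threshold $r_n$ lies strictly between the two. With Markov labels and a known white noise, memory helps the statistician~\cite{ZW}, whereas here it hurts. Testing Gaussianity by higher-order cumulants~\cite{Hinich} and bounding divergences by moment tensors~\cite{BNR} are known ideas, and we use both. The new ingredients are a cumulant inequality valid for every sign sequence, a least favourable order flow, and a bound on the non-Gaussianity of the resulting prices.

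Section~\ref{sec:estim} presents the model, the statistics, and the upper and lower bounds. Section~\ref{sec:conseq} draws consequences for existing estimators, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Market model and resolution of the spread}\label{sec:estim}

\subsection{Statement of the problem}

The log-price of the transaction at date $t\in\{1,\dots,n\}$ is
\begin{equation}\label{eq:model}
p_t=p_t^\star+\frac S2\,q_t,
\end{equation}
where $p^\star_t$ is the logarithmic mid price and $q_t\in\{-1,1\}$ is the sign of the trade. The level of $p^\star$ is unknown, and the data are the returns $p_t-p_{t-1}$. The two following assumptions hold throughout.

\begin{assum}\label{as:gauss}
The returns of $p^\star$ form a stationary centred Gaussian sequence with autocovariance $\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\lambda}f(\lambda)d\lambda$. The function $f$ is unknown and satisfies $f(\lambda)\le\sigma^2|\lambda|^{1-2H}$, for given $\sigma>0$ and $H\in(0,1)$.
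\end{assum}

\begin{assum}\label{as:indep}
The sequence $q$ is independent of $p^\star$, and $S$ is a constant in $[0,\sigma]$.
\end{assum}

We choose the price unit so that $\sigma=1$. No regularity is imposed on $f$. The returns of an fBm of exponent $H$ have a spectral density between two positive multiples of $|\lambda|^{1-2H}$. Up to scale, Assumption~\ref{as:gauss} therefore covers every fBm of exponent at most $H$. For $H=1/2$, it covers every bounded spectral density.

Constant signs carry no information on $S$. We measure their activity by the frequencies
$$\nu_j=\frac1n\#\{t\le n-j:\ q_{t+j}\ne q_t\},$$
and we fix a level $\underline\nu\in(0,1/4]$.

\subsection{Cumulants of filtered prices}

Let $F_k$ be the moving average
$$F_ka_t=\sum_{|j|<k}w_k(j)a_{t+j},\qquad w_k(j)=\frac{k-|j|}{k^2}.$$
For integers $1\le\ell\le k\le n^{2/3}$, we define two detrended returns and a detrended price:
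$$x_t=(1-F_\ell)(p_t-p_{t-1}),\qquad y_t=x_{t+1},\qquad z_t=(1-F_k)p_t-x_t-\frac{y_t}2.$$
We write $\av{a}$ for the average of $a_t$ over $n^{3/4}<t<n-n^{3/4}$. We use empirical cumulants in which the odd moments are set to zero:
\begin{align*}
K(a^1,\dots,a^4)&=\av{a^1a^2a^3a^4}-\sum\av{\cdot\,\cdot}\av{\cdot\,\cdot},\\
K(a^1,\dots,a^6)&=\av{a^1\cdots a^6}-\sum\av{\cdot\,\cdot}\av{\cdot\cdot\cdot\,\cdot}+2\sum\av{\cdot\,\cdot}\av{\cdot\,\cdot}\av{\cdot\,\cdot}.
\end{align*}
Each sum runs over the partitions of the arguments with the indicated shape. When all the arguments equal $a$, we write $K_4(a)$ and $K_6(a)$. Our two main statistics are
$$A=K(x,x,y,z),\qquad B=\sum_{|j|<k}w_k(j)\,K(x,x,y,x_{\cdot+j},x_{\cdot+j},y_{\cdot+j}).$$

A superscript $q$ indicates a statistic computed from $q$ instead of $p$. Up to sampling error, the Gaussian mid price does not contribute to a cumulant. Thus $A$ estimates $(S/2)^4A^q$ and $B$ estimates $(S/2)^6B^q$. To describe these targets, put
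$$d_t=q_t-q_{t-1},\qquad \gamma(j)=\av{d_td_{t+j}},\qquad T_t=d_t^2d_{t+1}-\gamma(0)d_{t+1}-2\gamma(1)d_t .$$

\begin{pro}\label{pro:identity}
For each fixed $j\geq1$ and uniformly over all sign sequences, with errors $\mathcal O(\ell^{-1}+n^{-1/4})$,
$$K_4^q(x_t+\dots+x_{t+j-1})\approx16\nu_j(1-3\nu_j),\qquad A^q\approx4\nu_2^2-\av{T\,F_kq}.$$
\end{pro}

This is proved in Appendix~\ref{app:identity}. The kurtosis of the returns thus misses the spread when $\nu_j=1/3$. The statistic $A$ still sees it, unless the local skewness $T$ is correlated with the local order imbalance $F_kq$. But in that case the skewness is persistent, and this is what $B$ measures.

\subsection{Optimal rates for various dependence assumptions}

\subsubsection{Market model with an arbitrary order flow}

We set
$$L_n=n^{\frac1{6H+2}},\qquad r_n=n^{-\frac{2H+1}{24H+8}},$$
so that
\begin{equation}\label{eq:balance}
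L_n^Hn^{-1/2}=r_n^4,\qquad (nL_n)^{-1/2}=r_n^6,\qquad L_n=r_n^{-4/(2H+1)}.
\end{equation}
Let $J\geq3$ be a fixed integer and $N=\lfloor\sqrt n\rfloor$. Let $\mathcal U$ be the family made of the sequences $x_t+\dots+x_{t+j-1}$, for $1\le j\le J$, and $x_{t+h}-x_t$, for $1\le h\le JN$. Almost periodic signs require one more statistic,
$$\Theta=\max_{1\le j\le J}\Big\langle\Big(\frac1N\sum_{i=0}^{N-1}x_{t+ij}\Big)^2\Big\rangle .$$
With $k=J\lceil L_n\rceil$, we define
\begin{equation}\label{eq:tildeS}
\widetilde S=\max\Big\{\Theta^{1/2},\ \max_{a\in\mathcal U}|K_4(a)|^{1/4},\ |A|^{1/4},\ |B|^{1/6}\Big\}.
\end{equation}

\begin{thm}\label{thm:upper}
There are integers $J,\ell$ and constants $c_1,c_2>0$, depending only on $\underline\nu$, with the following property. For each $\delta>0$, there is $C=C(H,\underline\nu,\delta)$ such that, for $n$ large enough,
$$\proba\Big(c_1S-Cr_n\le\widetilde S\le c_2S+Cr_n\ \Big|\ q\Big)\ge1-\delta$$
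in every market satisfying Assumptions~\ref{as:gauss} and~\ref{as:indep}, and for every sign sequence with $\nu_1\ge\underline\nu$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The signs need not be stationary, balanced, or mixing.

For larger spreads, the constant factor can be removed by adapting the determinant method of~\cite{Lindsay}. Let $\widehat a$ be the largest real root of $6a^4+9K_4(x)a^2+K_6(x)a-K_4(x)^2$, and let $\check S^2=3\widehat a+K_4(x)/\widehat a$. Here and below, an estimator is set to zero when its formula is undefined or negative.

\begin{pro}\label{pro:consistent}
Let $\omega_n\to\infty$, with $\omega_n\le n^{1/12}$, and let $\ell=\lceil\omega_n\rceil$. Under Assumptions~\ref{as:gauss} and~\ref{as:indep}, $\check S/S\to1$ in probability, uniformly over $S\ge\omega_nn^{-1/12}$, over mid prices, and over sign sequences with $\nu_1\ge\underline\nu$.
\end{pro}

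The proof is in Appendix~\ref{app:consistent}.

\subsubsection{Market model with an order flow of finite memory}

Let $\alpha(j)$ be the strong mixing coefficients of $q$~\cite{Bradley}. For an integer $L\ge1$, let $\mathcal Q_L$ be the class of sign processes such that
$$\E[q_t]=0\ \text{ for all }t,\qquad\sum_{j\ge1}\alpha(j)\le L.$$
It contains the symmetric Markov chain and the binarized Ornstein-Uhlenbeck process of~\cite{BGR}, when their correlation time is at most $L$ periods. We put
$$r_{n,L}=(L^{2H}/n)^{1/8},$$
which increases from $n^{-1/8}$ to $r_n$ as $L$ goes from 1 to $L_n$.

In this class, $\av{TF_kq}$ is small when $k$ is much larger than $L$. Proposition~\ref{pro:identity} then gives two equations in $S$ and $\nu_2$, whose solution is
\begin{equation}\label{eq:hatS}
\widehat S_u^2=\frac{K_4(x+y)+12A}{2\sqrt A},\qquad\text{computed with }\ell=u,\ k=uL.
\end{equation}
The integer $u$ is chosen from the data. Let $\bar S=|A|^{1/4}$, computed with a constant $u=u_0$. If $\bar S\le C_0r_{n,L}$, we set $\widehat S=0$. Otherwise we set $\widehat S=\widehat S_u$, where $u$ is the largest power of two not exceeding $\min(\bar S,1)/r_{n,L}$.

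\begin{thm}\label{thm:memory}
For each $\delta>0$, there are $u_0$, $C_0$, and $C$, depending only on $(H,\underline\nu,\delta)$, such that, for $n$ large enough and all $1\le L\le L_n$,
$$\proba\big(|\widehat S-S|>Cr_{n,L}\ \text{ and }\ \nu_2\ge\underline\nu\big)\le\delta$$
in every market satisfying Assumptions~\ref{as:gauss} and~\ref{as:indep} with $q\in\mathcal Q_L$.
\end{thm}

The proof is in Appendix~\ref{app:memory}. The condition on $\nu_2$ excludes flows made almost entirely of long constant or alternating runs.

\subsubsection{A market model that hides its spread}\label{sec:hidden}

We now build an order flow which makes these rates unavoidable. Let $(m_t)$ be uniform variables on $[0,1]$ and $(\eta_t)$ be fair signs, all independent. We define a regime
\begin{equation}\label{eq:regime}
\varepsilon_t=\eta_{i(t)},\qquad i(t)=\underset{t-L<i\le t}{\arg\max}\ m_i,
\end{equation}
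which keeps its value during periods of order $L$. The trades are
\begin{equation}\label{eq:flow}
q_t=\varepsilon_t\zeta_t,\qquad\E[\zeta_t]=1/\sqrt3,
\end{equation}
where the signs $\zeta_t$ are independent of each other and of $\varepsilon$. So about $79\%$ of the trades follow the current regime of buying or selling pressure, a pattern reminiscent of order splitting~\cite{LMF}. This flow is stationary, symmetric, and $L$-dependent, and it belongs to $\mathcal Q_L$. The bias $1/\sqrt3$ is the one for which a sign has a zero fourth cumulant.

\begin{thm}\label{thm:lower}
Let $P_0$ be the law of the returns when $S=0$ and the mid price has a spectral density $f_0$ with $b|\lambda|^{1-2H}\le f_0(\lambda)\le|\lambda|^{1-2H}$, where $b>0$. There are $S_0,C>0$, depending only on $(H,b)$, with the following property. Let $0<S\le S_0$ and let $L\le\min(n,S^{-4})$ be a power of two. Then there is a Gaussian mid price, with a spectral density between $(1-CS^2)f_0$ and $f_0$, such that the law $P_1$ of the returns with the spread $S$ and the flow~\eqref{eq:flow} has the same covariance as $P_0$ and satisfies
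\begin{equation}\label{eq:KL}
\KL(P_1\|P_0)\le Cn\big(S^8L^{-2H}+S^{12}L\big),
\end{equation}
where $\KL$ is the Kullback-Leibler divergence.
\end{thm}

The proof is in Appendix~\ref{app:lower}. The law $P_0$ can be that of an exact fBm, or of a Brownian motion if $H=1/2$.

The two terms in~\eqref{eq:KL} have a simple meaning. Within a regime, the main trace of the spread is a skewness of order $S^3$, whose sign is that of the regime. Its correlation with the price level is a signal of size $S^4$ in a noise of size $L^H/\sqrt n$. Its persistence is a signal of size $S^6$ in a noise of size $1/\sqrt{nL}$. Long regimes hide the first signal and short regimes hide the second. The length $L_n$ hides both equally well, which leads to our main conclusion.

\begin{thm}\label{thm:optimal}
Under Assumptions~\ref{as:gauss} and~\ref{as:indep}, for each $\delta\in(0,1/2)$, there are $c,C>0$ such that the following holds for $n$ large enough.
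\begin{enumerate}
\item[(i)] Consider the tests of $S=0$ against $S\ge\varrho$, over all mid prices and all sign sequences with $\nu_1\ge\underline\nu$. The smallest possible sum of the two worst-case error probabilities is at most $\delta$ if $\varrho\ge Cr_n$, and at least $1-\delta$ if $\varrho\le cr_n$.
\item[(ii)] For each $1\le L\le L_n$ and each estimator $S'$, there is a market with $q\in\mathcal Q_L$ in which
$$\proba\big(|S'-S|\ge cr_{n,L}\ \text{ and }\ \nu_2\ge\underline\nu\big)\ge1/2-\delta.$$
The rate of Theorem~\ref{thm:memory} is therefore minimax.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:optimal}.

\section{Consequences for existing estimators}\label{sec:conseq}

The two markets of Theorem~\ref{thm:lower} have the same variance of returns at every time scale. Roll's estimator and the estimators of~\cite{BGR} are built on these variances. Their ability to separate the spread from the mid price thus comes entirely from the assumed form of the dependence. Table~\ref{tab:rates} shows the cost of giving up this form. For diffusive prices, halving the resolution takes 16 times more data in Roll's model, 256 times more with an unknown short memory, and 1024 times more with an arbitrary order flow. Our lower bounds are worst cases over the stated classes, and they do not preclude faster rates within a correct parametric model.

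\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|c|}
\hline
Mid price & Trades & Resolution \\
\hline
Brownian motion & independent & $n^{-1/4}$ \cite{Roll,Harris} \\
Assumption~\ref{as:gauss} & $\mathcal Q_L$, $L\le L_n$, $\nu_2\ge\underline\nu$ & $(L^{2H}/n)^{1/8}$ \\
Assumption~\ref{as:gauss}, $H=0.3$ & arbitrary, $\nu_1\ge\underline\nu$ & $n^{-2/19}$ \\
Assumption~\ref{as:gauss}, $H=0.5$ & arbitrary, $\nu_1\ge\underline\nu$ & $n^{-1/10}$ \\
Assumption~\ref{as:gauss}, $H=0.7$ & arbitrary, $\nu_1\ge\underline\nu$ & $n^{-3/31}$ \\
\hline
\end{tabular}
\caption{Order of the smallest detectable value of $S/\sigma$.}
\label{tab:rates}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For a Gaussian mid price and trades independent of it, we have found the exact order of the smallest spread that can be detected when both serial dependences are unknown. We have also found the minimax estimation error for order flows whose memory is at most $L_n$. One question is not settled here. For arbitrary flows and spreads between $r_n$ and $n^{-1/12}$, we recover the spread within a constant factor, but we do not know from which size the relative error can tend to zero. Our procedures also take the bounds $H$ and $L$ as given, and their constants are not tuned for short samples. Adaptation to these bounds, stochastic volatility, and price impact are natural next steps.

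\appendix

\section{Preliminary lemmas}

We write $s=S/2$. The notation $a\lesssim a'$ means $a\le Ca'$, where $C$ may depend on $H$, $J$, $b$, and on fixed exponents, but not on $n$, $S$, $L$, the signs, or the mid price. The transfer function of $F_k$ satisfies, for $|\lambda|\le\pi$,
\begin{equation}\label{eq:fejer}
\widehat F_k(\lambda)=\frac{\sin^2(k\lambda/2)}{k^2\sin^2(\lambda/2)}\le\min\Big(1,\frac{\pi^2}{k^2\lambda^2}\Big),\qquad1-\widehat F_k(\lambda)\le k^2\lambda^2,
\end{equation}
as well as $\widehat F_{jk}(\lambda)=\widehat F_j(\lambda)\widehat F_k(j\lambda)$.

For a vector $a$ and a symmetric matrix $\Gamma$, the Wick product $\wick{a^1\cdots a^m}_\Gamma$ is the coefficient of $v_1\cdots v_m$ in $\exp(v\cdot a-v^T\Gamma v/2)$. We use two standard facts on centred Gaussian variables~\cite[Chapters 3--5]{Janson}. First, when $\Gamma$ is their covariance, the linear map $G^1\otimes\dots\otimes G^m\mapsto\wick{G^1\cdots G^m}$ has norm at most $\sqrt{m!}$. Second, a polynomial $P$ of degree $m$ satisfies $\|P\|_p\le(p-1)^{m/2}\|P\|_2$ for $p\ge2$ (hypercontractivity). In particular, $\|PP'\|_2\lesssim\|P\|_2\|P'\|_2$ for bounded degrees.

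\begin{lem}\label{lem:noise}
Fix the signs and let $1\le\ell\le k\le n^{2/3}$. For $a\in\mathcal U$ and $m\in\{4,6\}$,
\begin{align}
\|K_m(a)-s^mK_m^q(a)\|_2&\lesssim\sqrt{\ell/n},\label{eq:noiseK}\\
\|A-s^4A^q\|_2&\lesssim k^Hn^{-1/2}\big(\sqrt\ell+s^3\sqrt k\big).\label{eq:noiseA}
\end{align}
With a constant that also depends on $\ell$,
\begin{equation}\label{eq:noiseB}
\|B-s^6B^q\|_2\lesssim(nk)^{-1/2}+s^3n^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
Each argument of a cumulant has the form $a^i=G^i+sQ^i$, where $G^i$ and $Q^i$ are the same filter applied to $p^\star$ and to $q$. We have $|Q^i_t|\lesssim1$. Call \emph{local} the arguments other than $z$. By~\eqref{eq:fejer}, the Gaussian parts of $x$ and of $(1-F_k)p$ are stationary, with spectral densities
$$\lesssim\min(1,\ell^4\lambda^4)|\lambda|^{1-2H}\qquad\text{and}\qquad\lesssim\min(1,k^4\lambda^4)|\lambda|^{-1-2H}.$$
So a local $G^i$ has a variance $\lesssim1$ and a spectral density $\lesssim\ell$. For $z$, the two bounds are $k^{2H}$ and $k^{1+2H}$.

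Let $R_i$ and $f_i$ be the autocovariance and the spectral density of $G^i$. For bounded deterministic coefficients $c_t$, a set of indices $I$, and any $i\in I$,
\begin{equation}\label{eq:chaos}
\big\|\av{c\,\wick{G^I}}\big\|_2^2\lesssim\frac1{n^2}\sum_{t,u}c_tc_u\prod_{j\in I}R_j(t-u)\lesssim\frac{\|f_i\|_\infty}n\prod_{j\in I\setminus\{i\}}R_j(0).
\end{equation}
The last step holds because the spectral density of $\prod R_j$ is the convolution of the $f_j$.

Expanding the Wick product shows that $K(a^1,\dots,a^m)=\av{\wick{a^1\cdots a^m}_\Gamma}$, with $\Gamma_{ij}=\av{a^ia^j}$. Write
$$\Gamma_{ij}=\Cov(G^i_t,G^j_t)+s^2\av{Q^iQ^j}+E_{ij},\qquad E_{ij}=\av{\wick{G^iG^j}}+s\av{G^iQ^j}+s\av{G^jQ^i}.$$
The generating function splits into three factors accordingly. Hence
\begin{equation}\label{eq:wick}
K(a^1,\dots,a^m)=\sum\ \prod_{\{i,j\}\in\mathcal P}(-E_{ij})\ s^{|I'|}\av{\wick{G^I}\,\wick{Q^{I'}}},
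\end{equation}
where we sum over the ways of splitting $\{1,\dots,m\}$ into a collection of pairs $\mathcal P$ and two sets $I,I'$. The products of the $Q^i$ are Wick-ordered with $(\av{Q^iQ^j})$. The term in which $I'$ contains all the indices is $s^mK^q$. We bound the other terms in $L^2$.

If all the arguments are local, each of these terms has a factor $\lesssim\sqrt{\ell/n}$ by~\eqref{eq:chaos}, and its other factors are $\lesssim1$. This gives~\eqref{eq:noiseK}.

For $A$, consider first $\mathcal P=\emptyset$. The term is $\lesssim k^H\sqrt{\ell/n}$ if $I$ contains a local index, and $\lesssim s^3k^{H+1/2}n^{-1/2}$ if $I$ is reduced to the index of $z$. If $\mathcal P\ne\emptyset$, the term is a product of two factors with two indices each. Since $\av{\wick{Q^iQ^j}}=0$, the local factor is $\lesssim\sqrt{\ell/n}$. The other one is $\lesssim k^H$, because $\ell\le k\le n$. This gives~\eqref{eq:noiseA}.

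For $B$, the terms with $\mathcal P\ne\emptyset$ are $\lesssim n^{-1/2}(s^4+n^{-1/2})$, uniformly in the lag $j$. If $\mathcal P=\emptyset$ and $I$ lies within one of the two triples of arguments, then $|I'|\ge3$ and the term is $\lesssim s^3n^{-1/2}$. If $I$ meets both triples, in $I_1$ and $I_2$, we first sum over $j$ and obtain
$$\sum_{t,u}c_{t,u}\wick{G_t^{I_1}G_u^{I_2}},\qquad|c_{t,u}|\lesssim w_k(u-t)/n.$$
Its second moment is $\lesssim c^T(\mathcal R_1\otimes\mathcal R_2)c$, where $\mathcal R_1$ and $\mathcal R_2$ are the Toeplitz matrices of $\prod_{I_1}R_i$ and $\prod_{I_2}R_i$. These matrices have bounded norms, as in~\eqref{eq:chaos}. The second moment is thus $\lesssim\sum c_{t,u}^2\lesssim1/(nk)$, which gives~\eqref{eq:noiseB}.
\end{proof}

\begin{lem}\label{lem:regime}
Let $L$ be a power of two and let $\varepsilon$ be defined by~\eqref{eq:regime}. Its spectral density satisfies
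$$f_\varepsilon(\lambda)\lesssim L^{-1}(|\lambda|+1/L)^{-2}.$$
The number $\mathcal J$ of its switches during $15L$ consecutive steps satisfies $\E[e^{c\mathcal J}]\le C$, for absolute constants $c,C>0$.
\end{lem}

\begin{proof}
Two windows have the same maximizer if and only if the largest mark of their union lies in their intersection. So $\rho(j)=\E[\varepsilon_0\varepsilon_j]=(L-|j|)_+/(L+|j|)$, and $f_\varepsilon\le2L$. Since $\rho$ is convex on $j\ge0$, the absolute values of its second differences sum to $4(1-\rho(1))\le8/L$. Thus $|1-e^{i\lambda}|^2f_\varepsilon(\lambda)\le8/L$, and the first claim follows.

The second claim is clear for $L=1$. Otherwise, consider $L/2$ consecutive steps. The corresponding windows have a union of $3L/2$ marks and an intersection of $L/2$ marks. Each index is the maximizer during an interval of dates. The number of switches is therefore at most the number of marks of the union that exceed all those of the intersection. This number is at least $j$ with probability at most $(2/3)^j$. We conclude by H\"older's inequality over 30 such stretches.
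\end{proof}

\section{Proofs for the market model with an arbitrary order flow}

In calculations involving only the signs, we make two simplifications. We replace $x^q$ by $d$, noting that $|F_\ell d_t|\le2/\ell$. We also extend $q$ with period $n$, and we compute $\av\cdot$ and $\nu_j$ over a full period. All the variables are bounded, so each statistic changes by $\mathcal O(\ell^{-1}+n^{-1/4})$. The averages are then shift-invariant, $\gamma$ is positive definite, and $F_k$ is self-adjoint with $0\le F_k\le1$.

\subsection{Proof of Proposition~\ref{pro:identity}}\label{app:identity}

\begin{proof}
The variable $q_{t+j}-q_t$ equals $\pm2$ with frequency $\nu_j$, and zero otherwise. This gives the first formula.

Put $g_t=q_t-d_t-d_{t+1}/2=q_{t-1}-d_{t+1}/2$. By the definitions of $K$ and $T$, we have $A^q=\av{Tg}-\av{TF_kq}$. If $d_td_{t+1}\ne0$, then $q_{t-1}=q_{t+1}=-q_t$, so that $g_t=0$. Hence $d_t^2d_{t+1}g_t=0$ for all $t$. From $\av{q_tq_{t+j}}=1-2\nu_j$, we get
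$$\gamma(0)=4\nu_1,\quad\gamma(1)=2\nu_2-4\nu_1,\quad\av{d_{t+1}g_t}=-2\nu_2,\quad\av{d_tg_t}=-\nu_2.$$
Therefore $\av{Tg}=8\nu_1\nu_2+2(2\nu_2-4\nu_1)\nu_2=4\nu_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Step 1: every admissible sign sequence leaves a trace.} We show that $\widetilde S^q\ge c_0(\underline\nu)>0$ whenever $\nu_1\ge\underline\nu$. Let $\kappa\le1/64$ be a small constant, to be chosen. There are three cases.

(a) Some $j\le J$ has $\nu_j\ge\min(\kappa,\underline\nu)$ and $|\nu_j-1/3|>\kappa$. By Proposition~\ref{pro:identity}, one of the fourth cumulants is at least $48\kappa\min(\kappa,\underline\nu)$ in absolute value.

Outside case (a), we have $|\nu_1-1/3|\le\kappa$, and each $\nu_j$ with $j\le J$ is either below $\kappa$ or within $\kappa$ of $1/3$.

(b) Case (a) fails and some $j\le J$ has $\nu_j<\kappa$. The function $\Delta(h)=\av{(d_{t+h}-d_t)^2}^{1/2}$ is subadditive, and $\Delta(j)\le4\sqrt{\nu_j}\le1/2$. Suppose that $\Delta(ij)>1/2$ for some $i<N$. The first such $i$ gives a lag $h=ij$ with $1/2<\Delta(h)\le1$. Since $d_{t+h}-d_t$ is an even integer,
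$$K_4(d_{t+h}-d_t)\ge4\Delta(h)^2-3\Delta(h)^4\ge1/4.$$
If there is no such $i$, the average $N^{-1}\sum_{i<N}d_{t+ij}$ is within $1/2$ of $d$ in quadratic mean. As $\av{d^2}=4\nu_1\ge1$, we get $\Theta^q\ge1/4$.

(c) All the $\nu_j$, for $1\le j\le J$, are within $\kappa$ of $1/3$. Then $\gamma(j)=2(\nu_{j-1}-2\nu_j+\nu_{j+1})$ satisfies $|\gamma(j)|\le8\kappa$ for $2\le j<J$, while $|\gamma|\le4$ everywhere. The sequence $\gamma^2$ is positive definite, and $\widehat F_k\le\widehat F_J$ because $J$ divides $k$. Consequently,
\begin{equation}\label{eq:gamma}
\sum_jw_k(j)\gamma(j)^2\le\sum_jw_J(j)\gamma(j)^2\le\frac{48}J+64\kappa^2.
\end{equation}
In the Wick product that defines the term of lag $j$ in $B^q$, set to zero the entries of $\Gamma$ linking the two triples. The product becomes $T_tT_{t+j}$, and it changes by $\mathcal O(|\gamma(j-1)|+|\gamma(j)|+|\gamma(j+1)|)$. We average over $j$, using~\eqref{eq:gamma}, the Cauchy-Schwarz inequality, and $\sum_j|w_k(j+1)-w_k(j)|=2/k$. This gives, with an absolute constant,
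$$B^q=\av{TF_kT}+\mathcal O(J^{-1/2}+\kappa).$$
We fix $J$ and $\kappa$ so that this error is at most $1/128$. On the other hand, $0\le F_k\le1$ and $\av{q^2}=1$ imply
$$(4\nu_2^2-A^q)^2=\av{TF_kq}^2\le\av{TF_kT}.$$
Since $4\nu_2^2\ge1/4$, either $|A^q|\ge1/8$ or $B^q\ge1/128$.

We now fix $\ell$ so large that, for large $n$, our two simplifications cost at most half of each lower bound above. This proves $\widetilde S^q\ge c_0$. Moreover, $\widetilde S^q$ is bounded above by an absolute constant.

\emph{Step 2: sampling errors.} Write $r=r_n$. By~\eqref{eq:balance}, $k^Hn^{-1/2}\lesssim r^4$, $\sqrt k\lesssim r^{-3}$, and $n^{-1/2}\le r^3$. Lemma~\ref{lem:noise} gives
$$\|A-s^4A^q\|_2\lesssim r^4+s^3r,\qquad\|B-s^6B^q\|_2\lesssim r^6+s^3r^3.$$
By hypercontractivity, the largest of the errors~\eqref{eq:noiseK} over $\mathcal U$ has an $L^p$ norm $\lesssim n^{1/(2p)-1/2}$. This is $\lesssim r^4=L_n^Hn^{-1/2}$ for a large fixed $p$. Finally, the Gaussian part of each average in $\Theta$ has a variance $\lesssim1/N$. The triangle inequality thus gives $\|\Theta^{1/2}-s(\Theta^q)^{1/2}\|_2\lesssim n^{-1/4}\le r$.

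We apply Markov's inequality, take the roots in~\eqref{eq:tildeS}, and use Young's inequality on the terms $(s^3r)^{1/4}$ and $(sr)^{1/2}$. With probability at least $1-\delta$, we obtain $|\widetilde S-s\widetilde S^q|\le c_0s/2+Cr$. Step 1 concludes.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:consistent}}\label{app:consistent}

\begin{proof}
Write $\nu=\nu_1$. We have $\ell\to\infty$ and $\ell/(nS^{12})\to0$. By~\eqref{eq:noiseK}, $K_4(x)/S^4$ and $K_6(x)/S^6$ differ from $k_4=\nu-3\nu^2$ and $k_6=\nu-15\nu^2+30\nu^3$ by terms tending to zero in probability, uniformly. The polynomial $P(a)=6a^4+9k_4a^2+k_6a-k_4^2$ satisfies
$$P(\nu+v)=\nu(1+3\nu)v+9\nu(1+\nu)v^2+24\nu v^3+6v^4.$$
Its largest real root is thus $\nu$, and this root is simple. The largest real root is therefore continuous in the coefficients at these points, uniformly in $\nu\in[\underline\nu,1]$. By homogeneity, $\widehat a/S^2-\nu\to0$. We conclude with $3\nu+k_4/\nu=1$.
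\end{proof}

\section{Proof for the market model with an order flow of finite memory}\label{app:memory}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Write $r=r_{n,L}$, so that $n^{-1/8}\le r\le r_n$. Fix an integer $1\le u\le1/r$, and take $\ell=u$ and $k=uL\le n^{5/8}$.

We first bound $\av{TF_kq}$. The linear part of $T$ contributes $\mathcal O(1/k+n^{-1/4})$, because $F_k$ is symmetric and $|F_kd_t|\le2/k$. Let $X_t=d_t^2d_{t+1}F_kq_t$. Two variables bounded by 1 and depending on signs separated by $j$ dates have a covariance at most $4\alpha(j)$ in absolute value. As $\E[q_t]=0$, this gives $|\E X_t|\lesssim L/k$ and $\Var\av X\lesssim(k+L)/n$. Since $\sqrt{k/n}\le n^{-3/16}\le1/u$, we obtain $\E|\av{TF_kq}|\lesssim1/u$.

Next, the right-hand side of~\eqref{eq:noiseA} equals $r^4u^{H+1/2}(1+s^3\sqrt L)$. We have
$$\big(r^3u^{H+1/2}\sqrt L\big)^2\le Lr^{5-2H}\le L_nr_n^{5-2H}\le1,$$
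by~\eqref{eq:balance} and because $(5-2H)(2H+1)\ge4$. Lemma~\ref{lem:noise} and Proposition~\ref{pro:identity} now give
\begin{equation}\label{eq:twoeq}
\E\big|4A-S^4\nu_2^2\big|+\E\big|K_4(x+y)-S^4\nu_2(1-3\nu_2)\big|\lesssim\frac{S^4}u+u^{3/2}r^4+S^3r.
\end{equation}

We work on the event $\{\nu_2\ge\underline\nu\}$. Apply~\eqref{eq:twoeq} with a large constant $u=u_0$, together with the inequalities of Markov and Young. Outside an event of probability $\delta/2$,
$$c'S-C'r\le\bar S\le C'(S+r),$$
for constants $c',C'>0$. Take $C_0\ge\max(2C',1)$. If $\bar S\le C_0r$, then $S\le(C_0+C')r/c'$, and the estimate $\widehat S=0$ has the required accuracy.

Otherwise, $S\ge C_0r/(2C')$, and $\bar S/S$ lies between two positive constants that do not depend on $C_0$. The selected $u$ then belongs to a deterministic set of boundedly many powers of two, all of order $S/r$. For each of them, the right-hand side of~\eqref{eq:twoeq} is at most a constant times $S^3r$. By a union bound, outside a further event of probability $\delta/2$, the pair $(4A,K_4(x+y))/S^4$ is within $C''r/S$ of $(\nu_2^2,\nu_2(1-3\nu_2))$, where $C''$ does not depend on $C_0$. Take $C_0$ large, so that this distance is small. The map $(a,a')\mapsto(a'+3a)/\sqrt a$ equals 1 at the latter point and is Lipschitz near it, uniformly in $\nu_2\in[\underline\nu,1]$. Hence $|\widehat S^2/S^2-1|\le Cr/S$, and $|\widehat S-S|\le Cr$.
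\end{proof}

\section{Proofs for the market model that hides its spread}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Multiplying all the prices by a constant, we may assume that $f_0(\lambda)\ge M|\lambda|^{1-2H}$, for a constant $M$ as large as needed. The hypotheses become that $s$ is small and $Ls^4\lesssim1$. For a centred vector $Y$, let $\mathcal D(Y)$ be its Kullback-Leibler divergence from the centred Gaussian vector with the same covariance.

\emph{Step 1: reduction to a process with a finite range of dependence.} Let $h$ run over $\{1,2,4,\dots,L\}$. For $h<L$, put $D_ha_t=(2a_t-a_{t-h}-a_{t+h})/4$, whose transfer function is $\sin^2(h\lambda/2)$. Let $D_L$ be the identity. Since $\widehat F_{2h}(\lambda)=\widehat F_h(\lambda)\cos^2(h\lambda/2)$, the sum $\sum_hF_hD_h$ telescopes to the identity.

Let $\xi_t=\zeta_t-1/\sqrt3$. A sign of mean $\theta$ has the fourth cumulant $-2(1-\theta^2)(1-3\theta^2)$. So $\xi_t$ is centred, with variance $2/3$ and a zero fourth cumulant. With independent noises $Z_t\sim\mathcal N(0,1-2s^2/3)$ and $W^h_t\sim\mathcal N(0,1)$, define
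$$U_t=Z_t+s\varepsilon_t\xi_t,\qquad V^h_t=W^h_t+s\mu^h_t,\qquad\mu^h_t=\frac{D_h\varepsilon_t}{\sqrt3\,h^{H+1/2}}.$$
The sequence $U$ is a white noise of unit variance, uncorrelated with $V$. Moreover,
\begin{equation}\label{eq:synthesis}
U+\sum_hh^{H+1/2}F_hV^h=sq+Z+\sum_hh^{H+1/2}F_hW^h.
\end{equation}
By~\eqref{eq:fejer} and Lemma~\ref{lem:regime}, this sequence has the spectral density
$$1+\sum_hh^{2H+1}\widehat F_h(\lambda)^2+\frac{s^2}3f_\varepsilon(\lambda)\lesssim|\lambda|^{-1-2H}.$$
If $M$ is large, the spectral density of its increments is below $f_0$. We add an independent Gaussian process with stationary increments which brings it exactly to $f_0$. The result is a price of the form~\eqref{eq:model}. Its mid price has the spectral density $f_0-s^2|1-e^{i\lambda}|^2(2+f_\varepsilon)/3$, which lies between $(1-Cs^2)f_0$ and $f_0$. This defines $P_1$.

If $(U,V)$ is replaced by the Gaussian process with the same covariance, the same operations produce $P_0$. They only use the dates between $1-L$ and $n+L$. Cover these dates by $n'\lesssim n/L$ consecutive blocks of length $2L$, and let $Y_j$ be the restriction of $(U,V)$ to block $j$. The data-processing inequality gives
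\begin{equation}\label{eq:dpi}
\KL(P_1\|P_0)\le\mathcal D(Y_1,\dots,Y_{n'}).
\end{equation}

We call $\mu$ the signal. It contains $\varepsilon_t$ through $\mu^L_t$, and it has three useful properties. First, the blocks $Y_j$ are independent conditionally on it, and each depends only on its own signal. Second, the signals on the two sides of any block are independent, since $\mu_t$ depends only on the $(m_i,\eta_i)$ with $t-3L/2<i\le t+L/2$. Third, a switch of $\varepsilon$ affects at most $2h$ values of $D_h\varepsilon$ when $h<L$. The Euclidean norm of the signal over at most seven consecutive blocks thus satisfies $|\mu|^2\lesssim1+\mathcal J\sum_hh^{-2H}$. By Lemma~\ref{lem:regime}, for some $c>0$,
\begin{equation}\label{eq:expmom}
\E\big[e^{c|\mu|^2}\big]\lesssim1.
\end{equation}

\emph{Step 2: one block carries little information.} Let $g$ be the density of $Z_t+s\xi_t$ with respect to $\mathcal N(0,1)$. Its Hermite expansion is
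$$g=\sum_js^ja_j\frac{\mathrm{He}_j}{j!},\qquad\text{where}\qquad\sum_ja_j\frac{v^j}{j!}=e^{-v^2/3}\,\E[e^{v\xi_t}].$$
We have $a_0=1$ and $a_1=a_2=a_4=0$. Also $a_j=\E[(\xi_t+iG)^j]$, with $G\sim\mathcal N(0,2/3)$ independent, so that $|a_j|\le C^j\sqrt{j!}$. Let $g_e$ and $g_o$ be the even and odd parts of $g$. Under $\mathcal N(0,1)$, for fixed $p$ and small $s$, orthogonality and hypercontractivity give
\begin{equation}\label{eq:g}
\|g_e\|_2^2=1+\mathcal O(s^{12}),\qquad\|g_o\|_2^2\lesssim s^6,\qquad\|g-1\|_p\lesssim s^3.
\end{equation}
The explicit formula for a Gaussian mixture shows that $g(v)\ge e^{-Cs(1+v^2)}$, so $\|1/g\|_p\lesssim1$. As $g$ has mean one, a second-order Taylor expansion yields $\E[g^a]=1+\mathcal O(s^6)$ for each fixed real $a$, as well as $\E[\log g]=\mathcal O(s^6)$ and $\|\log g\|_p\lesssim s^3$.

Given the signal, the density of a block with respect to the standard Gaussian law is
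$$\Lambda=\prod_tg(\varepsilon_tU_t)\exp\Big(s\mu_t\cdot V_t-\frac{s^2}2|\mu_t|^2\Big).$$
Let $\E_0$ be the expectation when the signal keeps its law and the block is an independent standard Gaussian vector. For fixed real $a$, \eqref{eq:expmom} gives
$$\E_0[\Lambda^a]=(\E[g^a])^{2L}\,\E\big[e^{a(a-1)s^2|\mu|^2/2}\big]\lesssim1.$$
The Marcinkiewicz-Zygmund inequality, applied to $\sum_t\log g(\varepsilon_tU_t)$, gives $\|\log\Lambda\|_p\lesssim\sqrt Ls^3+Ls^6+s\lesssim s$ under $\E_0$. Since $|\Lambda^{\pm1}-1|\le|\log\Lambda|(1+\Lambda^{\pm1})$, we obtain, for each fixed $p$ and small $s$,
\begin{equation}\label{eq:weak}
\|\Lambda^{\pm1}-1\|_p\lesssim s.
\end{equation}
The true law has the density $\Lambda$ with respect to this reference law. By the Cauchy-Schwarz inequality, \eqref{eq:weak} also holds under the true law.

\emph{Step 3: the distant past is forgotten.} We prove the following bound on a conditional mutual information:
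\begin{equation}\label{eq:forget}
I_j:=I\big(Y_j\,;\,(Y_i)_{i<j-6}\ \big|\ Y_{j-6},\dots,Y_{j-1}\big)\lesssim s^{12}.
\end{equation}
Within this step, give the index 0 to block $j$ and the indices $1,\dots,m$ to the earlier blocks, going backwards. We may assume $m>6$. Let $\Lambda_i$ be the density $\Lambda$ of block $i$, evaluated at $Y_i$. Let $\Phi$ be the density $\Lambda$ of block 0, evaluated at an auxiliary standard Gaussian vector $Y'$ independent of everything else. Put $\mathcal Y_i=\sigma(Y',Y_1,\dots,Y_i)$ and $\phi_i=\E[\Phi|\mathcal Y_i]$. Then $\phi_i$ is the conditional density of $Y_0$ given $Y_1,\dots,Y_i$, evaluated at $Y'$. We bound the divergence by the $\chi^2$ divergence and apply Jensen's inequality to $1/\phi_6$:
\begin{equation}\label{eq:Ij}
I_j\le\E\Big[\frac{(\phi_m-\phi_6)^2}{\phi_6}\Big]\le\|\phi_m-\phi_6\|_4^2\,\|1/\Phi\|_2.
\end{equation}

Let $R$ be an integrable function of $Y',Y_1,\dots,Y_{i-1}$ and of the signals of blocks $0,\dots,i-1$, with $\E[R|\mathcal Y_{i-1}]=0$. We claim that
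\begin{equation}\label{eq:cut}
\E[R/\Lambda_i\,|\,\mathcal Y_m]=0.
\end{equation}
Indeed, under the probability $\Lambda_i^{-1}d\proba$, the block $Y_i$ is an independent pure noise, and the joint law of all the other variables is unchanged. The signals on the two sides of block $i$ are independent. Under this probability, $(R,Y',Y_1,\dots,Y_{i-1})$ is therefore independent of $(Y_i,\dots,Y_m)$. So $R$ is orthogonal to every bounded $\mathcal Y_m$-measurable variable under $\Lambda_i^{-1}d\proba$, which is~\eqref{eq:cut}.

Now define
$$R_0=\Phi-\phi_0,\qquad R_i'=R_{i-1}(1-1/\Lambda_i),\qquad R_i=R_i'-\E[R_i'|\mathcal Y_i].$$
By~\eqref{eq:cut}, $\E[R_{i-1}|\mathcal Y_m]=\E[R_i'|\mathcal Y_m]$, which differs from $\E[R_i|\mathcal Y_m]$ by a $\mathcal Y_i$-measurable variable. Hence $\phi_m-\E[R_6|\mathcal Y_m]$ is $\mathcal Y_6$-measurable. Conditioning on $\mathcal Y_6$ shows that it equals $\phi_6$. Conditional expectations are contractions in $L^p$, so H\"older's inequality and~\eqref{eq:weak} give
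$$\|\phi_m-\phi_6\|_4\le\|R_6\|_4\le2^7\|\Phi\|_{28}\prod_{i=1}^6\|1-1/\Lambda_i\|_{28}\lesssim s^6.$$
With~\eqref{eq:Ij}, this proves~\eqref{eq:forget}.

\emph{Step 4: seven blocks are almost Gaussian.} Let $Y$ consist of at most seven consecutive blocks, thus of at most $14L$ dates. We prove that
\begin{equation}\label{eq:local}
\mathcal D(Y)\lesssim s^8L^{1-2H}+s^{12}L^2.
\end{equation}
Let $\mu$ be the signal of this window, $\Sigma$ its covariance matrix, and $\mathcal E$ the density of $\mathcal N(s\mu,I)$ with respect to $\mathcal N(0,I+s^2\Sigma)$. With respect to its Gaussian counterpart, $Y$ has the density
$$\E_\varepsilon\Big[\mathcal E(V)\prod_t\big(g_e(U_t)+\varepsilon_tg_o(U_t)\big)\Big].$$
Expand the product over the sets of dates $\mathcal T$ at which $g_o$ is chosen, and write $\varepsilon_{\mathcal T}=\prod_{t\in\mathcal T}\varepsilon_t$. The terms are orthogonal, because $g_e$ and $g_o$ are. By~\eqref{eq:g}, the $\chi^2$ divergence satisfies
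\begin{equation}\label{eq:chi}
1+\chi^2\le(1+CLs^{12})\sum_{\mathcal T}(Cs^6)^{|\mathcal T|}N_{\mathcal T},\qquad N_{\mathcal T}=\big\|\E_\varepsilon[\varepsilon_{\mathcal T}\mathcal E]\big\|_2^2.
\end{equation}

Let $\widetilde\mu=(I+s^2\Sigma)^{-1/2}\mu$, with covariance $\widetilde\Sigma$. Given $\varepsilon$, the whitened vector $(I+s^2\Sigma)^{-1/2}V$ follows $\mathcal N(s\widetilde\mu,I-s^2\widetilde\Sigma)$. Its Hermite moments have the generating function $\exp(sv\cdot\widetilde\mu-s^2v^T\widetilde\Sigma v/2)$. With an independent $G\sim\mathcal N(0,\widetilde\Sigma)$, Parseval's identity thus reads
$$N_{\mathcal T}=\sum_{j\ge0}\frac{s^{2j}}{j!}\Big|\E\big[\varepsilon_{\mathcal T}(\widetilde\mu+iG)^{\otimes j}\big]\Big|^2.$$
By~\eqref{eq:expmom}, $\tr\widetilde\Sigma\le\tr\Sigma\lesssim1$, and $\E[\exp(c'(|\widetilde\mu|^2+|G|^2))]\lesssim1$ for some $c'>0$. The term of index $j$ is therefore $\lesssim(s^2/c')^j$. In particular $N_{\mathcal T}\lesssim1$. By the symmetry $\varepsilon\mapsto-\varepsilon$, only the indices $j$ with the parity of $|\mathcal T|$ contribute. For $\mathcal T=\emptyset$, the term $j=2$ vanishes, and the tensor of order four is the fourth cumulant of $\widetilde\mu$. Whitening is a contraction. With an independent copy $\mu'$ of $\mu$, we have $|\E\mu^{\otimes j}|^2=\E[(\mu\cdot\mu')^j]$. It follows that
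\begin{equation}\label{eq:N}
N_\emptyset-1\lesssim s^8\,\E[(\mu\cdot\mu')^4]+s^{12},\qquad N_{\{t\}}\lesssim s^2|\E[\varepsilon_t\mu]|^2+s^6.
\end{equation}

The squared gain of the filter that maps $\varepsilon$ to $\mu$ is
$$\Psi(\lambda)=\frac13\sum_hh^{-1-2H}\widehat D_h(\lambda)^2\lesssim(|\lambda|+1/L)^{1+2H}.$$
By Lemma~\ref{lem:regime}, and since $H<1$,
$$|\E[\varepsilon_t\mu]|^2\le\frac1{2\pi}\int\Psi f_\varepsilon^2\lesssim L^{-2}\int(|\lambda|+1/L)^{2H-3}d\lambda\lesssim L^{-2H}.$$
We also claim that $\E[(\mu\cdot\mu')^4]\lesssim L^{1-2H}$. All the moments of $\mu\cdot\mu'$ are bounded, by~\eqref{eq:expmom}, which settles the case $H\le1/2$. If $H>1/2$, then
$$\E[(\mu\cdot\mu')^2]=\tr\Sigma^2\le\sup(\Psi f_\varepsilon)\tr\Sigma\lesssim1/L.$$
H\"older's inequality, together with a bounded higher moment, gives $\E[(\mu\cdot\mu')^4]\lesssim\E[(\mu\cdot\mu')^2]^{2H-1}\lesssim L^{1-2H}$, as claimed.

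The sets with $|\mathcal T|\ge2$ contribute $\lesssim(Ls^6)^2$ to~\eqref{eq:chi}. Altogether,
$$\mathcal D(Y)\le\chi^2\lesssim Ls^{12}+s^8L^{1-2H}+Ls^6(s^2L^{-2H}+s^6)+L^2s^{12},$$
which is~\eqref{eq:local}.

\emph{Step 5: summation over the blocks.} The quantity $\mathcal D$ is the entropy of the Gaussian counterpart minus the entropy of the vector. Apply the chain rule to both entropies, and keep only the six previous blocks in each conditioning. This can only increase the Gaussian conditional entropy, and it increases the other one by exactly $I_j$. Omitting the blocks of non-positive index, we get
$$\mathcal D(Y_1,\dots,Y_{n'})\le\sum_{j=1}^{n'}\big[\mathcal D(Y_{j-6},\dots,Y_j)-\mathcal D(Y_{j-6},\dots,Y_{j-1})+I_j\big].$$
Since $\mathcal D\ge0$, the bounds~\eqref{eq:forget} and~\eqref{eq:local} show that the sum is $\lesssim(n/L)(s^8L^{1-2H}+s^{12}L^2)$. With~\eqref{eq:dpi}, this is~\eqref{eq:KL}.
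\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\begin{proof}
For the upper bound in (i), apply Theorem~\ref{thm:upper} with $\delta/2$, call $C'$ its constant, and reject $S=0$ when $\widetilde S>C'r_n$. Each error probability is at most $\delta/2$ as soon as $\varrho>2C'r_n/c_1$.

For the lower bounds, take $L=L_n$ in (i) and the given $L$ in (ii). Let $L'$ be the power of two in $(L/2,L]$, and let $S=c'r_{n,L}$ with $c'\le1$. By~\eqref{eq:balance}, $L'S^4\le L_nr_n^4\le1$ and $nS^{12}L'\le c'^{12}$. Also $nS^8L'^{-2H}\le4c'^8$. Theorem~\ref{thm:lower}, applied with $L'$ and $f_0(\lambda)=|\lambda|^{1-2H}$, gives $\KL(P_1\|P_0)\lesssim c'^8$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $\delta/2$ when $c'$ is small.

We use the flow~\eqref{eq:flow} in both markets, since it has no effect on prices when $S=0$. It satisfies $\proba(q_t\ne q_{t+j})\ge1/3$ for $j\ge1$, and it is $L'$-dependent with $L'\le\sqrt n$. By Chebyshev's inequality, $\min(\nu_1,\nu_2)\ge1/4\ge\underline\nu$ with probability at least $1-\delta/2$ for large $n$.

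Any test has a sum of errors at least $1-\delta/2$ between $P_0$ and $P_1$. Discarding the inadmissible sign sequences leaves at least $1-\delta$, which proves (i). Any estimator errs by at least $c'r_{n,L}/2$ with probability at least $1/2-\delta/4$ in one of the two markets. Discarding the event $\{\nu_2<\underline\nu\}$ proves (ii), with $c=c'/2$.
\end{proof}

\end{document}
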